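\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ua}{\underline\alpha}
\newcommand{\oa}{\overline\alpha}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\overline\sigma}
\newcommand{\wh}{\widehat}
\newcommand{\T}{\top}

\begin{document}

\title{The EM Algorithm in Softmax Mixture Models:\\ Linear Sample Size and the Sharp Radius of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
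\maketitle

\begin{abstract}
A softmax mixture describes choices among $p$ items with features in $\RR^L$, made by a population with $K$ latent preference vectors, called atoms. Bing, Bunea, Niles-Weed and Wegkamp proved that EM estimates the atoms from $N$ choices at the rate $\sqrt{L\log N/N}$. Their theorem needs well-separated atoms, $N\gtrsim L(L+\log p)\log N$, and a start within distance of order $(L+\log p)^{-1/2}$ of the truth.

We show that the same algorithm attains the minimax rate $\sqrt{L/N}$ as soon as $N\gtrsim L$ and $p\gtrsim L^{1+\epsilon}$. It converges from every point of a ball of radius of order $1\wedge(\log p/\sqrt L)$. For a start chosen independently of the data, a constant radius suffices. The atoms need only be distinct if the low-dimensional marginals of the features have bounded densities.

We also show that the radius $\log p/\sqrt L$ is sharp. From some starts at that distance, a component collapses onto one item and never recovers. Finally, for Gaussian features, a constant number of random starts in an estimated subspace suffices at the linear sample size.
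\end{abstract}

{\em Keywords:} Softmax mixtures, mixed logit, EM algorithm, basin of attraction, leave-one-out analysis, minimax rates.

\section{Introduction}

\subsection{The softmax mixture model}

Consider $p$ items with known features $X_1,\dots,X_p\in\RR^L$. Let $\omega=(\alpha,\theta_1,\dots,\theta_K)$ consist of $K\ge2$ positive weights summing to one and $K$ atoms in $\RR^L$. The softmax mixture with parameter $\omega$ is
\begin{equation}\label{model}
\pi(X_j;\omega)=\sum_{k=1}^K\alpha_kA(X_j;\theta_k),\qquad
A(X_j;\theta)=\frac{\exp(X_j^\T\theta)}{\sum_{i=1}^p\exp(X_i^\T\theta)} .
\end{equation}
Items are treated as distinct even if their features coincide. We observe $N$ independent choices $Y_1,\dots,Y_N$ from $\pi^*=\pi(\cdot;\omega^*)$ and wish to estimate $\omega^*$.

Model \eqref{model} is the latent class form of the mixed logit \citep{MT}. It also serves as a stylized model of next-token prediction \citep{BBNW}, where both $p$ and $L$ are large. This paper determines how these two quantities affect the sample size and the starting value that EM requires.

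\subsection{Organization of the paper and main contributions}

\subsubsection{EM at the linear sample size (Section \ref{sec:EM}).}

In fixed dimension, local convergence of EM under a nonsingular information matrix is classical \citep{DLR,RW}. In high dimension, the theory begun by \citet{BWY} is most complete for Gaussian mixtures. There, a squared separation of order $\log(1/\min_k\alpha_k^*)$ gives a dimension-free basin of attraction and rates that are optimal up to logarithms \citep{KC,SN,BKL}.

For softmax mixtures, the best guarantee we know of is Theorem 1 of \citet{BBNW}. The later work of \citet{BBWW} estimates the dominant atom of a nearly pure mixture by fitting one component, with a bias caused by the other atoms.

Our Theorem \ref{thm:main} concerns the algorithm of \citet{BBNW}, unchanged and without sample splitting. The table compares the two results. It omits factors that do not depend on $L$, $p$ or $N$, except that it displays the weights in the error and the separation. The bounds $\ua\le\alpha_k^*\le\oa$ and the separation $\Delta$ are defined in Section \ref{sec:ass}.

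\begin{center}\small
\begin{tabular}{lll}
\toprule
& \citet{BBNW} & This paper\\
\midrule
Sample size & $L(L+\log p)\log N$ & $L$\\
Error of atom $k$ & $\sqrt{\oa KL\log N/(\ua^2N)}$ & $\sqrt{(L+\log K)/(\alpha_k^*N)}$\\
Radius, arbitrary start & $(L+\log p)^{-1/2}$ & $1\wedge(\log p/\sqrt L)$\\
Radius, independent start & $(L+\log p)^{-1/2}$ & $1$\\
Separation & $\Delta^2\gtrsim\log(K\oa/\ua)$ & the same, or only $\Delta>0$ under\\
&& bounded marginal densities\\
\bottomrule
\end{tabular}
\end{center}

The Gaussian proofs show that EM contracts on a ball around the truth. At the linear sample size this is false for softmax mixtures, because a ball whose radius is the statistical error can contain starts from which EM fails. We prove contraction on the part of the ball where no score $X_j^\T\theta_k$ is too large, and then show that the iterates never leave that part.

This strategy comes from the analysis of gradient descent by \citet{MWCC}; see \citet{CFMW} for a leave-one-out argument in a ranking model. Here the law of every observation depends on every feature vector. We decouple them by deleting an item and letting those who chose it choose again.

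\subsubsection{Lower bounds (Section \ref{sec:lower}).}

Moving an atom by a multiple of $\log p/\sqrt L$ toward one feature vector puts almost all the mass of its component on that item. Theorem \ref{thm:basin} shows that EM can then lose the component for good. So the worst-case radius in Theorem \ref{thm:main} has the right order, and, unlike in Gaussian mixtures, it shrinks with the dimension. Proposition \ref{prop:minimax} shows that the rate and the sample size are optimal as well.

\subsubsection{A start computed from the data (Section \ref{sec:syn}).}

Theorem \ref{thm:start} applies these results to the random subspace initialization of \citet{BBNW}. For Gaussian features it lowers the sample size from $L^3\log p\log N$ to $L$, and makes the number of starts independent of $L$ and $p$. All proofs are in the appendices.

\subsection{Assumptions}\label{sec:ass}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $Q[f]$ for the integral of $f$ under a measure $Q$. The following three assumptions regroup Assumptions 1--5 of \citet{BBNW}.

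\begin{assumption}[Parameters]\label{a1}
For all $k\neq l$, $0<\ua\le\alpha_k^*\le\oa$, $\|\theta_k^*\|\le B$ and $\|\theta_k^*-\theta_l^*\|\ge\Delta>0$.
\end{assumption}

\begin{assumption}[Random design]\label{a2}
The features are i.i.d.\ from a law $\mu$ such that $\psi_\mu(\theta):=\log\EE_\mu e^{X^\T\theta}\le\os^2\|\theta\|^2/2$ for all $\theta\in\RR^L$.
\end{assumption}

Put $m_\mu=\nabla\psi_\mu$ and $H_\mu=\nabla^2\psi_\mu$.

\begin{assumption}[Curvature]\label{a3}
For some $\us>0$, $\us^2I_L\preceq H_\mu(\theta)\preceq\os^2I_L$ on the segments joining the true atoms. We set $\kappa=\os^2/\us^2$.
\end{assumption}

\section{The EM algorithm in softmax mixtures}\label{sec:EM}

\subsection{The EM updates}

Let $\wh\pi$ be the empirical law of the choices, and $\wh\pi_j$ the frequency of item $j$. Define
\[
\psi(\theta)=\log\Big(\frac1p\sum_{j=1}^pe^{X_j^\T\theta}\Big),\qquad m=\nabla\psi,\qquad H=\nabla^2\psi,\qquad
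g_k(y;\omega)=\frac{\alpha_kA(y;\theta_k)}{\pi(y;\omega)} .
\]
The algorithm updates the weights exactly and takes one gradient step in each atom. Its iterates are $\wh\omega^{(t+1)}=G(\wh\omega^{(t)})$, where $G$ acts by
\begin{equation}\label{update}
\alpha_k\mapsto\wh\pi[g_k(y;\omega)],\qquad
\theta_k\mapsto\theta_k+\eta_k\,\wh\pi\big[g_k(y;\omega)\{y-m(\theta_k)\}\big].
\end{equation}
As in \citet{BBNW}, errors are measured by
\[
d(\omega,\omega')=\max_k\max\big\{\os\|\theta_k-\theta_k'\|,\ |\alpha_k-\alpha_k'|/\ua\big\}.
\]

\subsection{Convergence of the iterates and their statistical error}

We replace the separation condition by a weaker condition on the limiting model $p=\infty$. Let
\[
w_\theta(y)=e^{y^\T\theta-\psi_\mu(\theta)},\qquad w=\sum_k\alpha_k^*w_{\theta_k^*},\qquad dP=w\,d\mu,\qquad g_k^\mu=\alpha_k^*w_{\theta_k^*}/w .
\]
For a direction $h=(a_k,b_k)_{k\le K}$ with $a_k\in\RR$ and $b_k\in\RR^L$, put $s_k^\mu(y)=a_k/\alpha_k^*+b_k^\T\{y-m_\mu(\theta_k^*)\}$. The information matrices without and with the latent labels are defined by
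\[
h^\T\cI h=P\Big[\Big(\sum_kg_k^\mu s_k^\mu\Big)^2\Big],\qquad
h^\T\cJ h=P\Big[\sum_kg_k^\mu(s_k^\mu)^2\Big]=\sum_k\Big\{\frac{a_k^2}{\alpha_k^*}+\alpha_k^*b_k^\T H_\mu(\theta_k^*)b_k\Big\}.
\]
Their difference is the missing information,
\begin{equation}\label{missing}
h^\T(\cJ-\cI)h=\sum_{k<l}P\big[g_k^\mu g_l^\mu(s_k^\mu-s_l^\mu)^2\big]\ge0 .
\end{equation}

\begin{assumption}[Information]\label{a4}
$\cI\succeq\lambda\cJ$ for some $\lambda\in(0,1]$.
\end{assumption}

This assumption holds with a dimension-free $\lambda$ in each of two cases.

\begin{proposition}\label{prop:lambda}
Grant Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
\item[(a)] If $\us^2\Delta^2\ge C_0\log(\kappa/\ua)$ for a large absolute constant $C_0$, then Assumption \ref{a4} holds with $\lambda=1/2$.
\item[(b)] Suppose the projection of $X/\os$ on every subspace of dimension at most $2K$ has a density bounded by $M_0$. Then, for every $\Delta>0$, Assumption \ref{a4} holds with $\lambda=c(\os\Delta)^{4K-2}$, where $c>0$ depends only on $\ua$, $\os B$ and $M_0$.
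\end{enumerate}
\end{proposition}

Our condition on the start uses the following construction. Let $Z_i$ be the latent component of $Y_i$. Delete item $j$, and redraw each $Y_i$ that chose it from the softmax with parameter $\theta_{Z_i}^*$ on the remaining items. Let $\cD^{(j)}$ consist of the remaining $p-1$ features and the resulting $N$ choices. Given all features and $Z_i=k$, the $i$th choice is now item $l\ne j$ with probability
\[
\frac{A(X_l;\theta_k^*)}{1-A(X_j;\theta_k^*)}=\frac{\exp(X_l^\T\theta_k^*)}{\sum_{l'\ne j}\exp(X_{l'}^\T\theta_k^*)} .
\]
Hence \emph{$\cD^{(j)}$ is independent of $X_j$}. These data sets are used only in the analysis.

\begin{theorem}\label{thm:main}
Grant Assumptions \ref{a1}--\ref{a4}. Fix $\gamma\in(0,1)$ and $\tau\in(0,1]$, and let $\tau\le\eta_k\alpha_k^*\os^2\le1$ for all $k$. There are $c,C>0$, depending only on $(\ua,\os B,\kappa,\lambda,\tau,\gamma)$, and an absolute constant $C_0$, with the following property. Assume
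\begin{equation}\label{size}
n:=\min\{N,\ p^{1-\gamma}\}\ge CL ,
\end{equation}
and let $1\le s\le N^{1/3}$. For each $j$, fix a parameter $\omega^{[j]}$ that is a function of $\cD^{(j)}$ and of independent auxiliary randomness.

Then, with probability at least $1-p^{-2}-9Ke^{-s}$, all runs of \eqref{update} whose start satisfies
\begin{equation}\label{init}
d(\wh\omega^{(0)},\omega^*)\le c,\qquad \max_jd(\wh\omega^{(0)},\omega^{[j]})\le c\,\frac{\log p}{\sqrt L}
\end{equation}
converge to the same point $\wh\omega$. Moreover, for all $t\ge0$ and all $k$,
\begin{gather}
d(\wh\omega^{(t)},\wh\omega)\le C\Big(1-\frac{\lambda\tau}{2\kappa}\Big)^td(\wh\omega^{(0)},\wh\omega),\label{alg}\\
\us\|\wh\theta_k-\theta_k^*\|\le C_0\sqrt{\frac{L+s}{\lambda\alpha_k^*N}},\qquad
d(\wh\omega,\omega^*)\le C_0\sqrt{\frac{\kappa(L+s\,\oa/\ua)}{\lambda\,\ua N}} .\label{stat}
\end{gather}
\end{theorem}

The accuracy \eqref{stat} is reached after $O(\log N)$ iterations. For separated atoms $\lambda=1/2$, so each atom is estimated at the rate that its own $\alpha_k^*N$ labeled observations would give.

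\begin{remark}[Initialization]
Taking $\omega^{[j]}=\omega^*$ covers, simultaneously, every start within distance $c\{1\wedge(\log p/\sqrt L)\}$ of $\omega^*$, however it depends on the data. If the start is independent of the features and the choices, take $\omega^{[j]}=\wh\omega^{(0)}$. Then only the constant radius $c$ is required. In general, \eqref{init} asks for constant accuracy and for stability under the deletion of one item.
\end{remark}

\begin{remark}[Separation]
Proposition \ref{prop:lambda}(b) covers Gaussian features. More generally, it covers log-concave $\mu$ with covariance at least $\us^2I_L$, because an isotropic log-concave density is bounded in terms of its dimension \citep{LV}.

Some condition beyond Assumptions \ref{a1}--\ref{a3} is necessary. Let $\mu$ be uniform on $\{\pm1\}^L$ and let the atoms lie on the first coordinate axis. Then $\pi^*$ is determined by one number, the mass of the items whose first coordinate is $1$, and $\omega^*$ is not identifiable.
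\end{remark}

\begin{remark}[Step size]
The choice $\eta_k=1/\os^2$ is allowed, with $\tau=\ua$. It requires no knowledge of the weights.
\end{remark}

\begin{remark}[Comparison of hypotheses]
We read the separation condition of \citet{BBNW} in the form that their proof uses, $\us^2\Delta^2\gtrsim\log(K\kappa\,\oa/\ua)$. Since $K\oa\ge1$, it implies that of Proposition \ref{prop:lambda}(a). The condition $p^{1-\gamma}\gtrsim L$ is not displayed in their theorem, but enters its proof through the concentration of $H(\theta)$. Identifiability already requires $p>L$.

For $p$ large, their conditions on $N$ and on the start imply ours. We do not track how $c$ and $C$ depend on the listed parameters, which include $K\le1/\ua$ implicitly. The optimality claimed for the sample size and the radius therefore concerns $L$ and $p$.
\end{remark}

\section{Lower bounds in softmax mixtures}\label{sec:lower}

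In this section $\mu=\mathcal N(0,I_L)$, so that $\os=\us=1$.

\subsection{The radius of convergence}

\begin{theorem}\label{thm:basin}
Grant Assumption \ref{a1} with $K=2$. Let $\eta_1>0$, $\eta_2\in(0,2)$ and $\gamma\in(0,1)$. There is $C$, depending only on $(\ua,B,\eta_1,\eta_2,\gamma)$, such that if $L\ge\log^2p$ and \eqref{size} holds, then the following is true for every item $j$, with probability at least $1-p^{-2}-e^{-N/C}$. Let $\wh\omega^{(0)}$ equal $\omega^*$, except that
\[
\wh\theta_1^{(0)}=\theta_1^*+10\log p\,\frac{X_j}{\|X_j\|^2} .
\]
Then $d(\wh\omega^{(0)},\omega^*)\le15\log p/\sqrt L$, and $\wh\alpha_1^{(t)}\le\alpha_1^*/2$ for $1\le t\le p^4$. If $\wh\pi_j=0$, then $\wh\alpha_1^{(t)}\le p^{-6t}$ for all $t\ge0$.
\end{theorem}

An item with $\wh\pi_j=0$ exists whenever $N<p$. In that case, with $\eta_1=\eta_2=1$ for instance, Theorems \ref{thm:main} and \ref{thm:basin} show that the largest ball around $\omega^*$ from which EM always succeeds has radius of exact order $\log p/\sqrt L$.

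\subsection{The statistical rate}

\begin{proposition}\label{prop:minimax}
Grant Assumption \ref{a1}. Let $N\ge L/\alpha_1^*$, and let $p$ exceed a constant depending on $B$. Consider the parameters that equal $\omega^*$, except that $\theta_1\in\theta_1^*+(16\alpha_1^*N)^{-1/2}\{\pm1\}^L$. For every estimator $\widetilde\theta_1$, one of these parameters satisfies
\[
\PP\Big\{\|\widetilde\theta_1-\theta_1\|\ge\frac1{12}\sqrt{\frac L{\alpha_1^*N}}\Big\}\ge\frac17 .
\]
\end{proposition}

For separated atoms and $L\ge\log K$, this matches the first bound in \eqref{stat} up to an absolute constant. Discarding observations cannot help, so the error cannot be made small unless $N\gtrsim L$.

\section{Synthesis of results: EM with random subspace starts}\label{sec:syn}

Let again $\mu=\mathcal N(0,I_L)$. Suppose $\Gamma=\sum_k\alpha_k^*\theta_k^*\theta_k^{*\T}$ has rank $q$ and smallest nonzero eigenvalue at least $\zeta>0$. Let $\wh V$ be the projector on the $q$ leading eigenvectors of $S=\wh\pi[yy^\T]$. A \emph{random start} has weights drawn uniformly from the simplex and atoms $\wh Vu_1,\dots,\wh Vu_K$, with independent $u_k\sim\mathcal N(0,I_L)$. If $q$ is unknown, one may try each $q\le K$.

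\begin{theorem}\label{thm:start}
Grant the assumptions of Theorem \ref{thm:main}, including \eqref{size}, with $c$ and $C$ now depending also on $\zeta$. Run EM from $n_0\le p$ independent random starts, on the data used to compute $\wh V$. With probability at least $1-2p^{-2}-10Ke^{-s}-e^{-cn_0}$, one of the runs satisfies \eqref{alg} and \eqref{stat}.
\end{theorem}

Theorem 5 of \citet{BBNW} allows other known feature densities and needs no bound $\zeta$. It requires $N$ and $p$ of order at least $L^3$, and a number of starts that grows with $L$ and $p$.

\appendix

\section{Results for the EM algorithm: Section \ref{sec:EM}}

\paragraph{Notation.} Rescaling the features, atoms and step sizes, we take $\os=1$. Generic constants $c,C$, and those in $O(\cdot)$, depend only on the parameters listed in the result being proved. A subscript $\varepsilon$ marks dependence on $\varepsilon$ as well. By \eqref{size}, we may take $N$ and $p$ larger than any such constant. The concentration and perturbation inequalities that we cite are stated in Appendix \ref{app:aux}.

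Put $\tilde y=(1,y^\T)^\T$ and
\[
\ell=\frac\gamma{16}\log p,\qquad R=\sqrt L+\sqrt{10\log p},\qquad
\Theta=\Big\{\theta:\|\theta\|\le9(B+1),\ \max_j|X_j^\T\theta|\le2\ell\Big\}.
\]
For a direction $h$ with atom blocks $b_k$, let $|h|_X=\max_{j,k}|X_j^\T b_k|$. We extend \eqref{model} and \eqref{update} to positive weights with any sum, and set
\[
F_Q(\omega)=Q[\log\pi(y;\omega)]-\sum_k\alpha_k,\qquad Q\in\{\wh\pi,\pi^*\}.
\]

Assumption \ref{a2} forces $\mu$ to be centered, so $\psi_\mu\ge0$. Thus $\EE_\mu[w_\theta(X)e^{tu^\T X}]\le e^{(\|\theta\|+|t|)^2/2}$ for unit vectors $u$. For $\|\theta\|\le9(B+1)$, it follows that $u^\T y$ has sub-Gaussian norm at most $C$ under $w_\theta\,d\mu$, and hence under $P$. In particular, $\psi_\mu$, $m_\mu$ and $H_\mu$ are bounded by $C$ and $C$-Lipschitz on this ball, since their derivatives are cumulants of order at most three.

\subsection{Key lemmas for the proof of Theorem \ref{thm:main}}

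The first two lemmas compare the data with the limiting model.

\begin{lemma}\label{lem:design}
If $n\ge CL$, there is an event $\cE$, determined by the features and of probability at least $1-p^{-3}$, on which $\max_j\|X_j\|\le R$, $\max_{j,k}|X_j^\T\theta_k^*|\le\ell$, and
\[
\sup_\Theta\big\{|\psi-\psi_\mu|+\|m-m_\mu\|+\|H-H_\mu\|\big\}\le Cp^{-\gamma/4}.
\]
On $\cE$, we have $p^{-2}\le A(X_j;\theta)\le1/n$ for all $j$ and all $\theta\in\Theta$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $\varepsilon\in(0,1)$ and $n\ge C_\varepsilon L$. There is a constant $M_\varepsilon$ such that the following holds with probability at least $1-2p^{-3}-e^{-c_\varepsilon n}$. The event $\cE$ occurs, $\max_j\wh\pi_j\le8/(\gamma n)$, and, for $Q\in\{\wh\pi,\pi^*\}$ and all $\chi\in\{1,g_k^\mu,g_k^\mu g_l^\mu:k,l\le K\}$,
\[
\|(Q-P)[\chi\,\tilde y\tilde y^\T]\|\le\varepsilon,\qquad \sup_{\|u\|=1}Q\big[(|u^\T\tilde y|-M_\varepsilon)_+^2\big]\le\varepsilon .
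\]
\end{lemma}

The next three control the Hessian, the score, and the effect of deleting an item.

\begin{lemma}\label{lem:hess}
For every $\varepsilon\in(0,1)$ there are constants $\varepsilon'>0$ and $0<\delta\le\varepsilon\wedge(\ua/2)$ with the following property. If $n\ge C_\varepsilon L$, then on the event of Lemma \ref{lem:sample} at level $\varepsilon'$,
\[
\|\nabla^2F_Q(\omega)+\cI\|\le\varepsilon,\qquad \max_k|Q[g_k(y;\omega)]-\alpha_k|\le\varepsilon
\]
for $Q\in\{\wh\pi,\pi^*\}$ and all $\omega$ with $\|\omega-\omega^*\|\le\delta$ and $|\omega-\omega^*|_X\le\ell$.
\end{lemma}

\begin{lemma}\label{lem:score}
Let $v=\cI^{-1}\nabla F_{\wh\pi}(\omega^*)$, $n\ge CL$ and $1\le s\le N^{1/3}$. Condition on features for which $\cE$ holds and $\|\nabla^2F_{\pi^*}(\omega^*)+\cI\|\le\lambda\ua/\kappa$. With probability at least $1-8Ke^{-s}$, for all $k$,
\[
\us\|v_{\theta_k}\|\le C_0\sqrt{\frac{L+s}{\lambda\alpha_k^*N}},\qquad
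|v_{\alpha_k}|\le C_0\sqrt{\frac{\alpha_k^*s}{\lambda N}}+\ua\sqrt{\frac LN}.
\]
\end{lemma}

\begin{lemma}\label{lem:delete}
Let $G^{(j)}$ be the map \eqref{update} computed from $\cD^{(j)}$. On the event of Lemma \ref{lem:sample}, $\|G(\omega)-G^{(j)}(\omega)\|\le CR/n$ for all $j$ and all $\omega$ with atoms in $\Theta$. The same holds for the update that fits a single component to the data.
\end{lemma}

The last lemma keeps the iterates where the Hessian is controlled. We state it for general maps, since it is used again for Theorem \ref{thm:basin}. Fix a center $\omega^\circ$, a norm $\|\cdot\|_*\ge\|\cdot\|$, and constants $\delta,C_1>0$ and $\phi\in(0,1)$, all deterministic. Define the closed convex set
\[
\cR=\{\omega:\|\omega-\omega^\circ\|_*\le\delta,\ |\omega-\omega^\circ|_X\le\ell\}.
\]

\begin{lemma}\label{lem:loo}
Let $G,G^{(j)}$ be random maps and $\omega^{[j]}$ random points, with $(G^{(j)},\omega^{[j]})$ independent of $X_j$. Let $n\ge CL$. Outside an event of probability $e^{-c\log^2p}$, the following implication holds. Suppose that $\cE$ occurs and that, for all $\omega,\omega'\in\cR$ and all $j$,
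\begin{enumerate}
\item[(a)] $\|G(\omega)-G(\omega')\|_*\le\phi\|\omega-\omega'\|_*$;
\item[(b)] $\|G(\omega^\circ)-\omega^\circ\|_*\le(1-\phi)\delta/4$;
\item[(c)] $\|G(\omega)-G^{(j)}(\omega)\|_*\le C_1R/n$.
\end{enumerate}
Then every orbit $\omega^{t+1}=G(\omega^t)$ with $\|\omega^0-\omega^\circ\|_*\le\delta/4$ and $\max_j\|\omega^0-\omega^{[j]}\|_*\le\ell/(16\sqrt L)$ satisfies
\begin{equation}\label{stay}
\|\omega^t-\omega^\circ\|_*\le\delta/4,\qquad |\omega^t-\omega^\circ|_X\le\ell/2\qquad\text{for all }t\ge0 .
\end{equation}
Here $c$ and $C$ depend on $K,\gamma,\delta,\phi$ and $C_1$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\varepsilon\le\lambda\ua/\kappa$ be a small constant, fixed in Steps 1 and 3. Take $\delta$ from Lemma \ref{lem:hess}. The constants $c$ and $C$ of the theorem are chosen last. We work on the events of Lemmas \ref{lem:hess} and \ref{lem:score}, where $\|v\|\le C\sqrt{(L+s)/N}$ with $C$ free of $\varepsilon$.

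\paragraph{Step 1: contraction.} Let $D(\omega)$ be diagonal, with entry $\alpha_k$ for weight $k$ and block $\eta_kI_L$ for atom $k$. We have
\[
\partial_{\alpha_k}F_{\wh\pi}=\wh\pi[g_k]/\alpha_k-1,\qquad \nabla_{\theta_k}F_{\wh\pi}=\wh\pi[g_k\{y-m(\theta_k)\}].
\]
So $G(\omega)=\omega+D(\omega)\nabla F_{\wh\pi}(\omega)$, a preconditioned gradient step as in \citet{XJ}.

Put $D=D(\omega^*)$ and $\|h\|_*=\ua^{-1/2}\|D^{-1/2}h\|$. This norm dominates $\|\cdot\|$, and is equivalent to $\|\cdot\|$ and to $d$ up to constants. Define $\cR$ with this norm and center $\omega^*$. By Lemma \ref{lem:hess}, the Jacobian of $G$ on $\cR$ is
\[
I+D(\omega)\nabla^2F_{\wh\pi}(\omega)+\operatorname{diag}(\nabla_\alpha F_{\wh\pi}(\omega),0)=I-D\cI+O(\varepsilon).
\]
The spectrum of $D^{1/2}\cJ D^{1/2}$ lies in $[\tau/\kappa,1]$. Since $\lambda\cJ\preceq\cI\preceq\cJ$, that of $D^{1/2}\cI D^{1/2}$ lies in $[\lambda\tau/\kappa,1]$. The Jacobian thus has operator norm at most $1-\lambda\tau/\kappa+O(\varepsilon)$ for $\|\cdot\|_*$. As $\cR$ is convex, condition (a) of Lemma \ref{lem:loo} holds with $\phi=1-\lambda\tau/(2\kappa)$ once $\varepsilon$ is small.

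\paragraph{Step 2: convergence.} We have $G(\omega^*)-\omega^*=D\cI v$. So (b) follows from \eqref{size} and $s\le N^{1/3}$. Condition (c) is Lemma \ref{lem:delete}. For small $c$, \eqref{init} implies the conditions on the start in Lemma \ref{lem:loo}. Each such run therefore stays in $\cR$. By (a), it converges to the unique fixed point $\wh\omega$ of $G$ in $\cR$ and satisfies \eqref{alg}.

\paragraph{Step 3: statistical error.} At the fixed point, $\nabla F_{\wh\pi}(\wh\omega)=0$. Integrating the Hessian from $\omega^*$ to $\wh\omega$ gives $\nabla F_{\wh\pi}(\omega^*)=(\cI+E)(\wh\omega-\omega^*)$ with $\|E\|\le\varepsilon$. Since $\|\cI^{-1}\|\le\kappa/(\lambda\ua)$, for small $\varepsilon$ we get
\[
\|\wh\omega-\omega^*-v\|\le C\varepsilon\|v\|\le\ua\sqrt{(L+s)/N}.
\]
Together with Lemma \ref{lem:score}, this proves \eqref{stat}. The probability of failure is at most
\[
2p^{-3}+e^{-cn}+8Ke^{-s}+e^{-c\log^2p}\le p^{-2}+9Ke^{-s},
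\]
which completes the proof. \qed

\subsection{Proofs of Lemmas \ref{lem:design}--\ref{lem:loo}}

\begin{proof}[Proof of Lemma \ref{lem:design}]
The first two claims fail with probability at most $p^{-4}+2Kpe^{-c\ell^2}$, by Lemma \ref{lem:aux}(i) and the sub-Gaussian tail bound.

For $\|\theta\|\le9(B+1)$, $\|u\|=1$ and $r\in\{0,1,2\}$, let
\[
f_{\theta,u,r}(x)=e^{(x^\T\theta)\wedge2\ell}(u^\T x)^r .
\]
Since $e^{2\ell}=p^{\gamma/8}$, this function has sub-exponential norm at most $Cp^{\gamma/8}$ under $\mu$. By Bernstein's inequality, its average over the features is within $p^{-\gamma/4}$ of its mean, except with probability $2\exp(-cp^{1-3\gamma/4})$.

A $p^{-3}$-net of the pairs $(\theta,u)$ has log-cardinality at most $CL\log p\le Cp^{1-\gamma}\log p$. So the bound holds on the whole net, except with probability $p^{-4}$. The map $(\theta,u)\mapsto f_{\theta,u,r}(x)$ has Lipschitz constant at most $Cp^{\gamma/8}(1+\|x\|^3)$. This is at most $Cp^2$ both for $\|x\|\le R$ and in $\mu$-expectation. Passing from the net to all pairs therefore costs $C/p$.

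For $\theta\in\Theta$ the truncation is inactive at every $X_j$. By Cauchy--Schwarz, removing it changes the mean by at most $Ce^{-c\ell^2}\le1/p$. Hence, uniformly over $\theta\in\Theta$ and $u$,
\[
\Big|\frac1p\sum_je^{X_j^\T\theta}(u^\T X_j)^r-\EE_\mu e^{X^\T\theta}(u^\T X)^r\Big|\le Cp^{-\gamma/4}.
\]
The expectations are bounded by $C$, and the one with $r=0$ is at least $1$. Taking logarithms and ratios gives the bounds on $\psi$, $m$ and $H$. Finally, $A(X_j;\theta)=p^{-1}e^{X_j^\T\theta-\psi(\theta)}$ lies between $cp^{-1-\gamma/8}$ and $2p^{-1+\gamma/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We bound the item counts above and below by Poisson variables, which restores independence across items. Let $\rho\in(0,1)$ be a small multiple of $\varepsilon$. Set
\[
\nu_j^\pm=(1\pm\rho)Nw(X_j)/p,\qquad b=\frac{8N}{\gamma n}\ge\max\{8/\gamma,\ 8Np^{\gamma-1}\}.
\]

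\emph{Coupling.} Let $\Pi_1,\dots,\Pi_p$ be independent unit-rate Poisson processes, independent of the features. Let $T$ be the first $t$ at which $\sum_j\Pi_j(\pi^*(X_j)t)=N$. Given the features, $T$ is Gamma$(N,1)$ and the counts $\Pi_j(\pi^*(X_j)T)$ are multinomial. We may thus take these counts to be $N\wh\pi_j$. Put $n_j^\pm=\Pi_j(\nu_j^\pm)$. The triples $(X_j,n_j^-,n_j^+)$ are i.i.d.

Let $\mathcal A$ be the event that $\cE$ holds, $|T/N-1|\le\rho/2$, and $\max_jn_j^+\le b$. On $\cE$ we have $\nu_j^+\le2Np^{\gamma/8-1}$. The Poisson tail bound then gives
\[
\PP(n_j^+>b\mid X_1,\dots,X_p)\le(e\nu_j^+/b)^b\le(p^{-\gamma/2})^{8/\gamma}=p^{-4}.
\]
So $\PP(\mathcal A^c)\le2p^{-3}+2e^{-c\rho^2N}$. By Lemma \ref{lem:design}, $p\,\pi^*(X_j)/w(X_j)=1+O(p^{-\gamma/4})$ on $\cE$. Hence
\[
n_j^-\le N\wh\pi_j\le n_j^+\le b\qquad\text{on }\mathcal A,
\]
which proves the bound on $\wh\pi_j$.

\emph{One function.} Fix $f$ with $0\le f(y)\le(u^\T\tilde y)^2$ for some unit $u$, and let $U_j^\pm=(n_j^\pm\wedge b)f(X_j)$. On $\mathcal A$,
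\[
\sum_jU_j^-\le N\wh\pi[f]\le\sum_jU_j^+ .
\]
For integers $z\ge0$ we have $(z-b)_+\le z(z-1)/b$. Therefore
\[
\big|\EE U_j^\pm-(1\pm\rho)(N/p)P[f]\big|\le\frac{4N^2}{p^2b}\,\mu[w^2f]\le C(N/p)p^{-\gamma}.
\]
For integers $r\ge2$, also $\sum_j\EE(U_j^\pm)^r\le2Nb^{r-1}P[f^r]\le2Nb^{r-1}r!\,C^r$. Bernstein's inequality now yields
\begin{equation}\label{onef}
\PP\big(\mathcal A\cap\{|(\wh\pi-P)[f]|>C\rho\}\big)\le4e^{-c\rho^2N/b}=4e^{-c'\rho^2n}.
\end{equation}
The same bound holds for $\pi^*$. To see this, replace $n_j^\pm$ by $\nu_j^\pm$ and use $(z-b)_+\le z^2/b$.

\emph{Uniformity.} Apply \eqref{onef} to $f=\chi\cdot(u^\T\tilde y)^2$, for $u$ in a $1/4$-net of the unit sphere. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. This gives the first inequality, and shows that $\|Q[\tilde y\tilde y^\T]\|\le C$.

Next choose $M_\varepsilon$ so that $P[(|u^\T\tilde y|-M_\varepsilon)_+^2]\le\rho$ for all unit $u$, and apply \eqref{onef} to these functions on a $\rho$-net. The map $u\mapsto Q[(|u^\T\tilde y|-M_\varepsilon)_+^2]^{1/2}$ is Lipschitz with constant $\|Q[\tilde y\tilde y^\T]\|^{1/2}\le C$. The second inequality follows. Both nets have at most $e^{C_\varepsilon L}$ points, so the union bound is absorbed once $n/L$ is large enough.
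\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hess}]
For $h=(a_k,b_k)_k$, let $s_k(y)=a_k/\alpha_k+b_k^\T\{y-m(\theta_k)\}$. Along $h$, the function $\log\{\alpha_kA(y;\theta_k)\}$ has first derivative $s_k(y)$ and second derivative $-a_k^2/\alpha_k^2-b_k^\T H(\theta_k)b_k$. This gives the identity of \citet{Lo}:
\begin{equation}\label{louis}
-h^\T\nabla^2F_Q(\omega)h=\sum_kQ[g_k]\Big\{\frac{a_k^2}{\alpha_k^2}+b_k^\T H(\theta_k)b_k\Big\}-\sum_{k<l}Q[g_kg_l(s_k-s_l)^2].
\end{equation}
By \eqref{missing}, $h^\T\cI h$ is the same expression with $(Q,g_k,m,H,\omega)$ replaced by $(P,g_k^\mu,m_\mu,H_\mu,\omega^*)$.

Put $\delta_1=\delta+p^{-\gamma/4}$. Each $\theta_k$ lies in $\Theta$. So $\psi$, $m$ and $H$ at $\theta_k$ are within $C\delta_1$ of $\psi_\mu$, $m_\mu$ and $H_\mu$ at $\theta_k^*$. Let $e(y)=\max_k|g_k(y;\omega)-g_k^\mu(y)|\le1$. The softmax function is $1$-Lipschitz for the maximum norm, so
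\[
e(y)\le C\delta_1+\sum_k|(\theta_k-\theta_k^*)^\T y|,\qquad\text{and hence}\qquad Q[e]\le C\delta_1 .
\]
With $M=M_{\varepsilon'}$, every unit $u$ then satisfies
\[
Q[e\cdot(u^\T\tilde y)^2]\le2M^2Q[e]+2Q[(|u^\T\tilde y|-M)_+^2]\le CM^2\delta_1+2\varepsilon' .
\]
Since $|g_kg_l-g_k^\mu g_l^\mu|\le2e$, Lemma \ref{lem:sample} gives
\[
|Q[g_k]-\alpha_k^*|+\big\|Q[g_kg_l\tilde y\tilde y^\T]-P[g_k^\mu g_l^\mu\tilde y\tilde y^\T]\big\|\le C\{\varepsilon'+(1+M^2)\delta_1\}.
\]
For $\|h\|=1$, the functions $s_k-s_l$ and $s_k^\mu-s_l^\mu$ are linear in $\tilde y$. Their coefficient vectors are bounded by $C$ and differ by at most $C\delta_1$. So \eqref{louis} is within $C\{\varepsilon'+(1+M^2)\delta_1\}$ of $h^\T\cI h$. Choose first $\varepsilon'$ small, then $\delta$ small and $p$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
We have $\nabla F_{\wh\pi}(\omega^*)=N^{-1}\sum_i\xi(Y_i)$, where
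\[
\xi(y)=\big(g_k(y;\omega^*)/\alpha_k^*-1,\ \ g_k(y;\omega^*)\{y-m(\theta_k^*)\}\big)_{k\le K}
\]
is centered under $\pi^*$. With $s_k$ evaluated at $\omega^*$, the function $h^\T\xi$ equals $\sum_kg_ks_k$ up to an additive constant. By \eqref{louis} and $\cI\succeq(\lambda\ua/\kappa)I$,
\[
\operatorname{Var}_{\pi^*}(h^\T\xi)\le\pi^*\Big[\Big(\sum_kg_ks_k\Big)^2\Big]=-h^\T\nabla^2F_{\pi^*}(\omega^*)h\le2h^\T\cI h .
\]
The covariance of $\cI^{-1}\xi$ is therefore at most $2\cI^{-1}\preceq2\lambda^{-1}\cJ^{-1}$. Its block for $\theta_k$ is at most $2I_L/(\lambda\alpha_k^*\us^2)$, and its entry for $\alpha_k$ is at most $2\alpha_k^*/\lambda$.

We claim that $\|Y\|$ has sub-exponential norm at most $C\sqrt L$ under $\pi^*$. If $R>\ell$, then $\|Y\|\le R\le2\sqrt L$, because $p$ is large. If $R\le\ell$, then $\theta_k^*+u\in\Theta$ for every unit $u$, and
\[
\pi^*[e^{u^\T y}]=\sum_k\alpha_k^*e^{\psi(\theta_k^*+u)-\psi(\theta_k^*)}\le C .
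\]
Each coordinate of $Y$ then has $L^r$ norm at most $Cr$ for $r\ge2$, and Minkowski's inequality proves the claim.

Since $\|\cI^{-1}\xi(y)\|\le C(1+\|y\|)$, we may apply Lemma \ref{lem:aux}(iii) to each of the $2K$ blocks. The last term there is at most $Cs\sqrt L\log N/N$. This is at most $\ua\sqrt{L/N}$, since $s\le N^{1/3}$ and $N$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delete}]
Let $z_k=A(X_j;\theta_k)\le1/n$. Deleting item $j$ multiplies the other probabilities of component $k$ by $1/(1-z_k)$. It thus changes each $g_k$ by $O(1/n)$. It changes $m(\theta_k)$ by $z_k\{m(\theta_k)-X_j\}/(1-z_k)$, which has norm $O(R/n)$. Finally, the two samples differ in a fraction $\wh\pi_j=O(1/n)$ of their entries, and the integrands in \eqref{update} have norm at most $2R$. The argument does not depend on the number of fitted components.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loo}]
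By (a) and (b), the first bound in \eqref{stay} passes from $t$ to $t+1$ whenever $\omega^t\in\cR$. On $\cE$ we have $|h|_X\le R\|h\|_*$. So if $\delta R\le\ell$, the first bound implies the second, and we are done.

Suppose $\delta R>\ell$. Since $p$ is large, this forces $R\le2\sqrt L$. Put $r=\ell/(8R)$. Then $\ell/(16\sqrt L)\le r\le\delta/8$, and $n\ge CL$ gives
\begin{equation}\label{small}
C_1R/n\le(1-\phi)r .
\end{equation}
Let $\omega^{t,j}$ be the orbit of $\omega^{[j]}$ under $G^{(j)}$. It is independent of $X_j$. Hence, outside an event of probability $2Kp(p+1)\exp\{-\ell^2/(128\delta^2)\}\le e^{-c\log^2p}$,
\begin{equation}\label{indep}
|X_j^\T(\theta_k^{t,j}-\theta_k^\circ)|\le\frac\ell{8\delta}\|\omega^{t,j}-\omega^\circ\|_*\qquad\text{for all }j,\ k\text{ and }t\le p .
\end{equation}
This event does not depend on $\omega^0$. We show by induction that, for $t\le p$,
\[
\|\omega^t-\omega^\circ\|_*\le\delta/4,\qquad\max_j\|\omega^t-\omega^{t,j}\|_*\le r .
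\]
Both bounds hold at $t=0$. If they hold at $t$, then \eqref{indep} gives, for all $j$ and $k$,
\[
|X_j^\T(\theta_k^t-\theta_k^\circ)|\le Rr+\ell/8=\ell/4 .
\]
Thus $|\omega^t-\omega^\circ|_X\le\ell/4$ and $|\omega^{t,j}-\omega^\circ|_X\le3\ell/8$, so $\omega^t$ and all $\omega^{t,j}$ lie in $\cR$. By (a), (c) and \eqref{small},
\[
\|\omega^{t+1}-\omega^{t+1,j}\|_*\le\|G(\omega^t)-G(\omega^{t,j})\|_*+\|G(\omega^{t,j})-G^{(j)}(\omega^{t,j})\|_*\le r .
\]
This closes the induction, and proves \eqref{stay} for $t\le p$ with $\ell/4$ in place of $\ell/2$.

As long as the orbit has stayed in $\cR$, (a) gives $\|\omega^{t+1}-\omega^t\|_*\le\phi^t\delta$. For $t\ge p$ it follows that $\|\omega^{t+1}-\omega^p\|_*\le\delta\phi^p/(1-\phi)\le r$, where we used $L\le p$. Hence $|\omega^{t+1}-\omega^\circ|_X\le3\ell/8$, and \eqref{stay} extends to all $t$ by induction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lambda}}

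\emph{Part (a).} We use the midpoint comparison of \citet{BBNW}. Fix $k\ne l$. Put $\bar\theta=(\theta_k^*+\theta_l^*)/2$ and $x=\us^2\|\theta_k^*-\theta_l^*\|^2$. The arithmetic--geometric mean inequality and the strong convexity of $\psi_\mu$ on the segment give
\[
w\,g_k^\mu g_l^\mu\le\tfrac12(w_{\theta_k^*}w_{\theta_l^*})^{1/2}\le\tfrac12e^{-x/8}w_{\bar\theta}.
\]
We also have $\|m_\mu(\bar\theta)-m_\mu(\theta_k^*)\|^2\le\kappa x/4$ and $H_\mu(\bar\theta)\preceq I_L$. Therefore
\[
\mu[w_{\bar\theta}(s_k^\mu)^2]\le\frac{2a_k^2}{\alpha_k^{*2}}+\Big(1+\frac{\kappa x}2\Big)\|b_k\|^2\le\frac{2\kappa^2}{\ua}(1+x)\,h^\T\cJ h ,
\]
and likewise for $s_l^\mu$. Summing over the pairs in \eqref{missing},
\[
\cJ-\cI\preceq\frac{2K^2\kappa^2}{\ua}\sup_{x\ge\us^2\Delta^2}(1+x)e^{-x/8}\ \cJ .
\]
Since $2\le K\le1/\ua$, the right side is at most $\cJ/2$ when $C_0$ is large.

\medskip\noindent\emph{Part (b).} Fix $h\neq0$ and write
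\[
f(y)=\sum_k\alpha_k^*w_{\theta_k^*}(y)s_k^\mu(y)=\sum_k(a_k'+b_k'^\T y)e^{y^\T\theta_k^*}.
\]
Here $b_k'=e^{-\psi_\mu(\theta_k^*)}\alpha_k^*b_k$ and $a_k'=e^{-\psi_\mu(\theta_k^*)}\{a_k-\alpha_k^*b_k^\T m_\mu(\theta_k^*)\}$. Inverting these relations gives the first bound below, and Cauchy--Schwarz gives the second:
\begin{equation}\label{reduce}
h^\T\cJ h\le C\max_k(|a_k'|+\|b_k'\|)^2,\qquad h^\T\cI h=\mu[f^2/w]\ge\mu[|f|]^2 .
\end{equation}
The function $f$ depends only on the projection of $y$ on the span of the $\theta_k^*$ and the $b_k$. Identify this span with $\RR^r$, where $r\le2K$. Let $[f]$ be the largest absolute value at $0$ of the partial derivatives of $f$ of order at most $2K-1$.

\emph{From $[f]$ to the coefficients.} We use Hermite interpolation, as in the moment comparisons of \citet{WY}. For a polynomial $\varphi$,
\[
\varphi(\partial)f(0)=\sum_l\{a_l'\varphi(\theta_l^*)+b_l'^\T\nabla\varphi(\theta_l^*)\}.
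\]
Consider
\[
\varphi_k(z)=\prod_{l\ne k}\bigg\{\frac{(z-\theta_l^*)^\T(\theta_k^*-\theta_l^*)}{\|\theta_k^*-\theta_l^*\|^2}\bigg\}^2 .
\]
It has degree $2K-2$ and coefficients bounded by $C\Delta^{2-2K}$. It vanishes, with its gradient, at $\theta_l^*$ for $l\neq k$. Also $\varphi_k(\theta_k^*)=1$ and $\|\nabla\varphi_k(\theta_k^*)\|\le2K/\Delta$. Taking $\varphi(z)=\varphi_k(z)\,u^\T(z-\theta_k^*)$ for unit $u$ gives $\|b_k'\|\le C\Delta^{2-2K}[f]$. Taking next $\varphi=\varphi_k$, and using $\Delta\le2B$, we obtain
\begin{equation}\label{coef}
|a_k'|+\|b_k'\|\le C\Delta^{1-2K}[f].
\end{equation}

\emph{From $\mu[|f|]$ to $[f]$.} We claim that $\mu[|f|]\ge c[f]$, with $c$ depending only on $K$, $B$ and $M_0$. For a unit $z\in\mathbb C^r$, the function $t\mapsto f(tz)$ is annihilated by $\prod_k(d/dt-z^\T\theta_k^*)^2$. This is a monic differential operator of order $2K$ with bounded coefficients. Gr\"onwall's inequality therefore gives $|f(z)|\le C[f]e^{C\|z\|}$ on $\mathbb C^r$.

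Suppose the claim fails. Then there are functions $f_i$ of this form and marginals $\mu_i$, on a common $\RR^r$, with $[f_i]=1$ and $\mu_i[|f_i|]\to0$. By Montel's theorem, a subsequence of the $f_i$ converges locally uniformly to an entire function $f_\infty$ with $[f_\infty]=1$. The real zeros of $f_\infty$ form a Lebesgue null set.

Let $\mathcal B\subset\RR^r$ be the centered ball of radius $2\sqrt r$. By Markov's inequality, $\mu_i(\mathcal B)\ge3/4$. Choose $t>0$ such that $\mathcal B\cap\{|f_\infty|\le2t\}$ has volume at most $1/(4M_0)$. For large $i$, we then have $|f_i|\ge t$ on a set of $\mu_i$-measure at least $1/2$. This contradiction proves the claim. Combining it with \eqref{reduce} and \eqref{coef} gives $\cI\succeq c\Delta^{4K-2}\cJ$. \qed

\section{Proofs of the results in Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:basin}}

Lemmas \ref{lem:design}, \ref{lem:sample}, \ref{lem:delete} and \ref{lem:loo} use neither Assumption \ref{a4} nor the range of step sizes in Theorem \ref{thm:main}. We work on the event of Lemma \ref{lem:sample}, at a small constant level. Since $L\ge\log^2p$, Gaussian tail bounds show that, except with probability $p^{-3}$,
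\begin{equation}\label{gauss}
L/2\le\|X_j\|^2\le2L,\qquad|X_i^\T X_j|\le4\sqrt{\log p}\,\|X_j\|\qquad\text{for all }i\ne j .
\end{equation}
This gives the bound on $d(\wh\omega^{(0)},\omega^*)$.

\paragraph{A one-component fit.} Let $G_1(\theta)=\theta+\eta_2\{\wh\pi[y]-m(\theta)\}$, and let $\vartheta^t$ be its orbit from $\theta_2^*$. We apply Lemma \ref{lem:loo} with the Euclidean norm, center $\theta^\circ=\sum_k\alpha_k^*\theta_k^*$, $\delta=8(B+1)$, $\phi=(1+|1-\eta_2|)/2$, and every $\omega^{[j]}$ equal to $\theta_2^*$.

Here $\cR\subset\Theta$ and $H_\mu=I_L$, so Lemma \ref{lem:design} gives (a). Since $P[y]=\theta^\circ=m_\mu(\theta^\circ)$, Lemmas \ref{lem:design} and \ref{lem:sample} give (b). Lemma \ref{lem:delete} gives (c). By \eqref{stay} and \eqref{gauss}, the ball of radius $r=\ell/\sqrt{8L}\le1$ around each $\vartheta^t$ lies in $\cR$.

\paragraph{Collapse.} Fix $j$. We prove by induction that
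\begin{equation}\label{collapse}
\wh\alpha_1^{(t)}\le\alpha_1^*,\qquad\|\wh\theta_1^{(t)}-\wh\theta_1^{(0)}\|\le L^{-1/2},\qquad\|\wh\theta_2^{(t)}-\vartheta^t\|\le r
\end{equation}
for $t\le p^4$, and for all $t$ if $\wh\pi_j=0$. The case $t=0$ is clear. Assume \eqref{collapse} up to time $t$. For $i\ne j$, \eqref{gauss} and $L\ge\log^2p$ give
\[
(X_j-X_i)^\T\wh\theta_1^{(t)}\ge10\log p-2\ell-C\sqrt{\log p}\ge9\log p .
\]
Thus $A(X_i;\wh\theta_1^{(t)})\le p^{-9}$ and $\|X_j-m(\wh\theta_1^{(t)})\|\le3\sqrt Lp^{-8}$. Since $\wh\theta_2^{(t)}\in\Theta$, we also have $\pi(X_i;\wh\omega^{(t)})\ge\ua p^{-2}$. Hence $g_1(X_i;\wh\omega^{(t)})\le p^{-6}\wh\alpha_1^{(t)}$ for $i\ne j$. Substituting in \eqref{update}, with $g_2=1-g_1$, we find
\begin{align*}
\wh\alpha_1^{(t+1)}&\le\wh\pi_j+p^{-6}\wh\alpha_1^{(t)},\\
\|\wh\theta_1^{(t+1)}-\wh\theta_1^{(t)}\|&\le3\eta_1\sqrt L\,p^{-6}(\wh\pi_j+\wh\alpha_1^{(t)}),\\
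\|\wh\theta_2^{(t+1)}-G_1(\wh\theta_2^{(t)})\|&\le6\sqrt L\,\wh\alpha_1^{(t+1)} .
\end{align*}
The first line gives $\wh\alpha_1^{(t+1)}\le9/(\gamma n)\le\alpha_1^*/2$. The third line is then at most $(1-\phi)r$, so $\|\wh\theta_2^{(t+1)}-\vartheta^{t+1}\|\le r$. Over $p^4$ steps, the increments in the second line add up to at most $6\eta_1\sqrt Lp^{-2}\le L^{-1/2}$.

If $\wh\pi_j=0$, the first line gives $\wh\alpha_1^{(t+1)}\le p^{-6(t+1)}$. The increments then add up to at most $6\eta_1\sqrt Lp^{-6}$ over any number of steps. This closes the induction in both cases. The events used have total failure probability at most $p^{-2}+e^{-N/C}$. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

Let $\|\theta\|\le B+1$ and $W=(p-1)^{-1}\sum_{j\ge2}w_\theta(X_j)$. We have $\EE(W-1)^2\le C/p$, and $\EE W^{-2}\le C$ by Jensen's inequality. By Cauchy--Schwarz, $\EE W^{-1}\le1+C/\sqrt p$. For each coordinate $i$ and $p$ large, it follows that
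\[
\EE H(\theta)_{ii}\le p\,\EE\big[A(X_1;\theta)(X_{1i}-\theta_i)^2\big]\le\frac p{p-1}\,\EE\big[w_\theta(X_1)(X_{1i}-\theta_i)^2\big]\,\EE W^{-1}\le2 .
\]

Put $a=(16\alpha_1^*N)^{-1/2}$. Take two of the parameters, with first atoms $\theta,\theta'$ that differ only in coordinate $i$. By joint convexity, the Kullback--Leibler divergence between the two joint laws of the features and the choices is at most
\[
N\alpha_1^*\,\EE\big[\psi(\theta')-\psi(\theta)-m(\theta)^\T(\theta'-\theta)\big]\le4N\alpha_1^*a^2=1/4 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{Ts} then shows that, for one of the parameters, the signs of $\widetilde\theta_1-\theta_1^*$ are wrong in at least $L/4$ coordinates in expectation. With probability at least $1/7$, at least $L/8$ signs are wrong. On that event the error is at least $a\sqrt{L/8}$. \qed

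\section{Proof of the result in Section \ref{sec:syn}}

Let $c_1$ be the constant in \eqref{init}. In the proof of Theorem \ref{thm:main}, only the event \eqref{indep} depends on the family $(\omega^{[j]})_j$. It fails with probability at most $e^{-c\log^2p}$, so the theorem holds simultaneously for $n_0\le p$ families. It remains to verify \eqref{init} for one of the starts.

\paragraph{Accuracy.} We have $P[yy^\T]=I_L+\Gamma$. By Lemma \ref{lem:sample}, $\|S-I_L-\Gamma\|\le\varepsilon$ for a constant $\varepsilon\le\zeta/8$ as small as we wish. Lemma \ref{lem:aux}(iv) then gives $\|\wh V\theta_k^*-\theta_k^*\|\le c_1/2$ for all $k$. Given the data, the atoms of a start are independent standard Gaussian vectors in the range of $\wh V$, which has dimension $q\le K$. So each start is within $c_1$ of $\omega^*$ with probability at least a constant $c$. All $n_0$ starts miss with probability at most $e^{-cn_0}$.

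\paragraph{Stability.} If $L\le\log^2p$, take $\omega^{[j]}=\omega^*$. The second condition in \eqref{init} then follows from the first.

Otherwise $R\le2\sqrt L$. Compute $S^{(j)}$ and $\wh V^{(j)}$ from $\cD^{(j)}$. Let $\omega^{[j]}$ have the weights of the start and the atoms $\wh V^{(j)}u_k$. Put $\beta=\max_i\|\wh VX_i\|$. The two samples differ in a fraction $O(1/n)$ of their entries, so
\[
\|S-S^{(j)}\|\le CL/n\le\zeta/4,\qquad\|(S-S^{(j)})\wh V\|\le C\sqrt L\,\beta/n .
\]
Lemma \ref{lem:aux}(iv) yields $\|\wh V-\wh V^{(j)}\|\le C\sqrt L\,\beta/n$.

By independence and Lemma \ref{lem:aux}(i), $\max_j\|\wh V^{(j)}X_j\|\le C\sqrt{\log p}$, except with probability $p^{-3}$. Hence $\beta\le C\sqrt{\log p}+C(L/n)\beta$. For $n/L$ large, this gives $\beta\le2C\sqrt{\log p}$.

Finally, $\wh V-\wh V^{(j)}$ has rank at most $2K$ and is independent of the $u_k$. Except with probability $p^{-3}$, for all $j$, all $k$ and all starts,
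\[
\|(\wh V-\wh V^{(j)})u_k\|\le C\sqrt{\log p}\,\|\wh V-\wh V^{(j)}\|\le C\,\frac Ln\,\frac{\log p}{\sqrt L}\le c_1\frac{\log p}{\sqrt L}.
\]
Adding the failure probabilities proves Theorem \ref{thm:start}. \qed

\section{Auxiliary results}\label{app:aux}

The following published results are stated in the form used above.

\begin{lemma}\label{lem:aux}\leavevmode
\begin{enumerate}
\item[(i)] \citep{HKZ} Let $X$ satisfy Assumption \ref{a2} with $\os=1$, and let $V$ be a fixed orthogonal projector of rank $q$. Then $\PP(\|VX\|>\sqrt q+\sqrt{2t})\le e^{-t}$.
\item[(ii)] \citep[Bernstein's inequality;][Theorem 2.10]{BLM} Let $U_j$ be independent, with $\sum_j\EE|U_j|^r\le r!\,ab^{r-2}/2$ for all integers $r\ge2$. Then $|\sum_j(U_j-\EE U_j)|\le\sqrt{2at}+bt$ with probability at least $1-2e^{-t}$.
\item[(iii)] \citep[Theorem 4, applied to linear functionals]{Ad} Let $\xi_1,\dots,\xi_N$ be i.i.d.\ centered vectors with covariance $\Sigma$, and let $\|\xi_1\|$ have sub-exponential norm at most $b$. With probability at least $1-4e^{-s}$,
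\[
\Big\|\frac1N\sum_i\xi_i\Big\|\le2\sqrt{\frac{\operatorname{tr}\Sigma}N}+2\sqrt{\frac{s\|\Sigma\|}N}+C_0\frac{bs\log(N+1)}N .
\]
\item[(iv)] \citep[the $\sin\Theta$ theorem]{DK} Let $V,V'$ project on the $q$ leading eigenvectors of symmetric matrices $S,S'$. If the $q$th eigenvalue of $S$ exceeds the $(q+1)$th eigenvalue of $S'$ by at least $a>0$, then $\|V-V'\|\le\|(S-S')V\|/a$.
\end{enumerate}
\end{lemma}

\end{document}
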